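# Optimal sparsity inequalities for dependent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier and Doukhan bounded the risk of an $\ell_1$-penalized estimator for dependent observations under two assumptions: a restricted eigenvalue condition, and a tail bound $\psi$ for each coordinate of the score. We determine, up to numerical constants, all the sparsity inequalities that these assumptions permit. The union bound condition $p\psi(t)\le\varepsilon$ is replaced by a series condition on a sequence of thresholds. This condition is sufficient for the $\ell_1$-penalized estimator with a data-driven penalty, and necessary for every estimator. It yields the minimax rate for every $\psi$. It also shows that not knowing the sparsity costs nothing for exponential tails, and a factor of exact order $(\log p)^{2/q}$ for polynomial tails of order $q>2$. Finally, we calibrate the penalty without knowing the dependence, and prove that doing so rules out adaptation to the sparsity.

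**Keywords:** LASSO, dependent observations, minimax rate, adaptation, Hommel's inequality.

## 1. Introduction

### 1.1. Sparse estimation with dependent observations

The usual analysis of the LASSO [29, 8] takes a penalty that dominates the largest of the $p$ coordinates of the score. Alquier and Doukhan [2] observed that this argument needs no independence. Suppose that each coordinate exceeds $n^{\alpha-1/2}y$ in absolute value with probability at most $\psi(y)$. For an $s$-sparse target and a restricted eigenvalue $\kappa$, their Theorem 2.1 bounds the excess risk, with probability $1-\varepsilon$, by

$$\frac{64}{\kappa}\,\frac{s\,[\psi^{-1}(\varepsilon/p)]^2}{n^{1-2\alpha}}. \tag{1.1}$$

Later work covers long memory, mixing, functional dependence and random designs [20, 5, 32, 31, 12, 1]. It supplies better deviation inequalities, while the penalty is still set by the largest coordinate of the score.

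For independent noise one can do better. With subGaussian errors, SLOPE and a suitably tuned LASSO reach the minimax rate $s\log(ep/s)/n$ [28, 23, 6]; see [24] for recent instance-wise rates under Gaussian design. Rates of this form are also known for some particular dependent models, such as equicorrelated Gaussian noise [22] and Ornstein–Uhlenbeck processes [16]. For heavier tails, the closest work is that of Comminges, Collier, Ndaoud and Tsybakov [14] on the sequence model with iid noise. They obtain the minimax rates $s\log^{2/\gamma}(ep/s)$ for exponential tails of order $\gamma$ and $s(p/s)^{2/q}$ for polynomial tails of order $q$. Their estimator needs neither $s$ nor the noise level.

These finer results use information on the joint law of the noise. Here we keep exactly the assumptions of [2], with an arbitrary $\psi$, and obtain the following.

1. The factor $s[\psi^{-1}(\varepsilon/p)]^2$ in (1.1) can be replaced by
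$$\sum_{k=1}^s\Big[\psi^{-1}\Big(\frac{k\varepsilon}{2p}\Big)\Big]^2 .$$
More precisely, we find the minimax rate in $(n,p,s,\kappa,\varepsilon,\psi)$ up to numerical constants. For polynomial tails the gain is a power of $s$.
2. A single series condition characterizes the bounds that one estimator can achieve at all sparsity levels at once. In contrast with [14], the minimax rates cannot always be achieved together.
3. The conclusion of [2] asks how to choose the penalty when the dependence is unknown. Given a sparsity bound and $\kappa$, we give a choice that is minimax for all $(\alpha,\psi,\varepsilon)$ simultaneously. No such choice can also adapt to a smaller sparsity.

### 1.2. General setting and notation

We observe $Z_1,\dots,Z_n$, with an arbitrary joint law. The loss $Q(z,\theta)$ is quadratic in $\theta\in\mathbb R^p$, and

$$r_n(\theta)=\frac1n\sum_{i=1}^nQ(Z_i,\theta)=\theta'M\theta-2b'\theta+c,$$

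where $M$ is deterministic and positive semidefinite, and $b,c$ are integrable. Let $\bar\theta$ minimize $R=\mathbb E\,r_n$. We write $\hat\theta_\lambda$ for a minimizer of $r_n(\theta)+\lambda\|\theta\|_1$. This is the LASSO in fixed design regression, and SPADES [9] in density estimation.

The score is $\xi=b-M\bar\theta$. In the notation of [2], $\xi_j=-n^{-1}\sum_iW_i^{(j)}$ with $W_i^{(j)}=\frac12\partial_jQ(Z_i,\bar\theta)$. With $\|v\|_M^2=v'Mv$, we have

$$R(\theta)-R(\bar\theta)=\|\theta-\bar\theta\|_M^2 .$$

For $v\in\mathbb R^p$, let $v_1^*\ge\dots\ge v_p^*$ be the ordered values of the $|v_j|$. We use the norms

$$\|v\|_{(m)}=\Big(\sum_{k\le m}(v_k^*)^2\Big)^{1/2},\qquad 1\le m\le p.$$

Throughout, $\sigma_n=n^{\alpha-1/2}$ and $\varepsilon\in(0,1)$. An estimator is a measurable function of the sample.

### 1.3. Overview of the paper

Section 2 states the main results. Section 3 evaluates them for the usual tail functions. Sections 4 and 5 treat regression, including a lower bound for $p\gg n$, and density estimation. Section 6 concludes, and the longer proofs are collected in Section 7.

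## 2. Main results

### 2.1. Assumptions and upper bound

**Assumption $\mathbf A(s,\kappa)$**, with $1\le s\le p$ and $\kappa>0$. *If $|J|\le s$ and $\|v_{J^c}\|_1\le3\|v_J\|_1$, then $\kappa\|v_J\|_2^2\le\|v\|_M^2$.*

This is Assumption $\mathbf A(\kappa)$ of [2] in the form used in their proof: $M$ is half the Hessian, and $|J|=s$ is allowed. We may always replace $J$ by the positions of the $s$ largest $|v_j|$. Every vector $v$ covered by the assumption therefore satisfies

$$\kappa\|v\|_{(s)}^2\le\|v\|_M^2. \tag{2.1}$$

The normalization $M_{jj}=1$ is not needed for our upper bounds. It holds in all our lower bounds.

**Assumption $\mathbf T(\alpha,\psi)$**, with $0\le\alpha\le1/2$. *For all $j\le p$ and $y>0$, $\ \mathbb P(|\xi_j|\ge\sigma_ny)\le\psi(y)$.*

Here $\psi$ is continuous and strictly decreasing on $(0,\infty)$, with $\psi(0+)\ge1$ and $\psi(\infty)=0$.

**Definition 2.1.** A *profile* is a sequence $t=(t_1,\dots,t_p)$ of positive numbers such that $t_m$ is nonincreasing and $mt_m^2$ is nondecreasing. Its *cost* is

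$$\Pi(t)=p\sum_{m=1}^{p-1}\frac{\psi(t_m)}{m(m+1)}+\psi(t_p). \tag{2.2}$$

We select the penalty by solving two convex programs. Given a closed convex set $\mathcal K\subset\mathbb R^p$, put

$$\hat\rho=\min\{\|\theta\|_1:\ b-M\theta\in\mathcal K\},\qquad \hat\theta^{\mathcal K}\in\arg\min\{r_n(\theta):\ \|\theta\|_1\le\hat\rho\}, \tag{2.3}$$

with $\hat\rho=0$ if the first program is infeasible. By Lemma 7.2, $\hat\theta^{\mathcal K}$ is a penalized estimator $\hat\theta_{\hat\lambda}$, with $\hat\lambda=2\|b-M\hat\theta^{\mathcal K}\|_\infty$. For a profile $t$, we write $\hat\theta^{\,t}$ for the estimator associated with

$$\mathcal K_t=\big\{g:\ \|g\|_{(m)}^2\le3\sigma_n^2\,m\,t_m^2\ \text{ for all }m\le p\big\}.$$

Its construction uses neither the sparsity nor $\kappa$.

**Theorem 2.1.** *Assume $\mathbf T(\alpha,\psi)$, and let $t$ be a profile with $\Pi(t)\le\varepsilon$. With probability at least $1-\varepsilon$, for every $(s,\kappa)$ such that $\|\bar\theta\|_0\le s$ and $\mathbf A(s,\kappa)$ holds,*

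$$R(\hat\theta^{\,t})-R(\bar\theta)\le\frac{56}{\kappa}\,\frac{s\,t_s^2}{n^{1-2\alpha}}\qquad\text{and}\qquad\|\hat\theta^{\,t}-\bar\theta\|_1\le\frac{15}{\kappa}\,\frac{s\,t_s}{n^{1/2-\alpha}}.$$

The constant profile $t_m=\psi^{-1}(\varepsilon/p)$ has cost exactly $\varepsilon$. It gives back (1.1), with 56 in place of 64. The improvement comes from decreasing profiles, since (2.2) gives little weight to large $m$.

**Remark 2.1.** The first program in (2.3) is a variant of the Dantzig selector [10]. Constraints in the norm $\|\cdot\|_{(m)}$ appear in [11], with a different objective. The quantity $\Pi(t)$ is Hommel's bound [19] for the probability that $\xi_m^*\ge\sigma_nt_m$ for some $m$. We derive it from a step function and Markov's inequality, as in [30], and show that the same event controls all the norms $\|\xi\|_{(m)}$.

### 2.2. Necessity of the condition and the minimax rate

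Let $p$ be even and $0<\kappa\le1$. Consider the model with $Z_i\in\mathbb R^p$ and

$$Q(z,\theta)=\theta'M\theta-2z'\theta,\qquad M=I_{p/2}\otimes N_\kappa,\qquad N_\kappa=\begin{pmatrix}1&\kappa-1\\ \kappa-1&1\end{pmatrix}. \tag{2.4}$$

The matrix $M$ has unit diagonal and smallest eigenvalue $\kappa$, so $\mathbf A(s,\kappa)$ holds for every $s$. Let $\mathcal P_s$ be the set of laws of the sample that satisfy $\mathbf T(\alpha,\psi)$ and $\|\bar\theta\|_0\le s$. The best guarantee of an estimator $\tilde\theta$ on this set is

$$\mathcal E_s(\tilde\theta)=\inf\Big\{T\ge0:\ \sup_{\mathbb P\in\mathcal P_s}\mathbb P\big(R(\tilde\theta)-R(\bar\theta)>T\big)\le\varepsilon\Big\}.$$

The infimum is attained when it is finite. We put $\mathcal E_s^*=\inf_{\tilde\theta}\mathcal E_s(\tilde\theta)$.

**Theorem 2.2.** *In model (2.4), for every estimator $\tilde\theta$ there is a profile $t$ such that $\Pi(t)\le\varepsilon$ and*

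$$\mathcal E_s(\tilde\theta)\ge\frac1{24\,\kappa}\,\frac{s\,t_s^2}{n^{1-2\alpha}}\qquad\text{for all }2\le s\le p.$$

Theorems 2.1 and 2.2 involve the same $\psi$ and the same $\varepsilon$. Hence every estimator is matched by one of the $\hat\theta^{\,t}$, up to a numerical factor, at all sparsity levels $s\ge2$ simultaneously.

To optimize at one level $s$, introduce the profiles $t^{s,y}_m=y\max(1,\sqrt{s/m})$ for $y>0$. Let $\tau_s$ be the unique solution $y$ of

$$\Pi(t^{s,y})=p\sum_{m=1}^{s-1}\frac{\psi(y\sqrt{s/m})}{m(m+1)}+\frac ps\,\psi(y)=\varepsilon. \tag{2.5}$$

Every profile satisfies $t\le t^{s,t_s}$ coordinatewise. It follows that

$$\tau_s=\min\{t_s:\ t\text{ is a profile and }\Pi(t)\le\varepsilon\}. \tag{2.6}$$

In particular, $\tau_s$ is nonincreasing and $s\tau_s^2$ is nondecreasing.

**Corollary 2.1.** *In model (2.4), for $2\le s\le p$,*

$$\frac1{24\,\kappa}\,\frac{s\tau_s^2}{n^{1-2\alpha}}\le\mathcal E_s^*\le\frac{56}\kappa\,\frac{s\tau_s^2}{n^{1-2\alpha}}.$$

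*Moreover, for all $1\le s\le p$,*

$$\frac13\sum_{k=1}^s\Big[\psi^{-1}\Big(\frac{k\varepsilon}p\Big)\Big]^2\le s\tau_s^2\le\sum_{k=1}^s\Big[\psi^{-1}\Big(\frac{k\varepsilon}{2p}\Big)\Big]^2. \tag{2.7}$$

### 2.3. A deterministic penalty

The minimax rate is also reached by a deterministic $\lambda$, as used in [2], provided that $\lambda$ takes the matrix $M$ into account. Consider the compatibility factor, in the form used in [15],

$$\phi=\inf\left\{\frac{s\,\|w\|_M^2}{\big(\|w_J\|_1-\frac13\|w_{J^c}\|_1\big)^2}:\ |J|\le s,\ \|w_{J^c}\|_1<3\|w_J\|_1\right\}. \tag{2.8}$$

Under $\mathbf A(s,\kappa)$, the Cauchy–Schwarz inequality gives $\kappa\le\phi<\infty$.

**Theorem 2.3.** *Assume $\mathbf T(\alpha,\psi)$ and $\mathbf A(s,\kappa)$. The vector $\bar\theta$ need not be sparse. With probability at least $1-\varepsilon$, for all $\lambda\ge\lambda^\circ:=10\,\sigma_n\tau_s\sqrt{\phi/\kappa}$,*

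$$R(\hat\theta_\lambda)\le\inf_{\|\theta\|_0\le s}R(\theta)+\frac{4\lambda^2s}{5\phi}.$$

*For $\lambda=\lambda^\circ$, the last term equals $80\,s\tau_s^2/(\kappa n^{1-2\alpha})$.*

The optimal bounds of [6], for independent subGaussian noise, involve the smallest eigenvalue on the larger cone $\|v\|_1\le C\sqrt s\|v\|_2$. Theorem 2.3 uses only the original constant $\kappa$. This is made possible by Lemma 7.4.

### 2.4. Calibration when the dependence is unknown

Suppose now that $\alpha$ and $\psi$ are unknown, and that we are given a bound $s$ on the sparsity. We also use a value $\kappa$ for which $\mathbf A(s,\kappa)$ holds. This is a property of the known matrix $M$, although it may be hard to check.

Fix a tolerance $r_0>0$, which may be arbitrarily small. Put $r_i=2^ir_0$ and $c_0=2+4/\sqrt3$. Let $\theta^{(i)}$ be the estimator (2.3) for $\mathcal K=\{g:\|g\|_{(s)}\le r_i\}$. Define $\check\theta=\theta^{(\hat\imath)}$, where

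$$\hat\imath=\min\Big\{i\ge0:\ \|\theta^{(i)}-\theta^{(l)}\|_M\le c_0(r_i+r_l)/\sqrt\kappa\ \text{ for all }l>i\Big\}.$$

Only finitely many programs have to be solved, because $\theta^{(l)}=0$ once $r_l\ge\|b\|_{(s)}$.

**Theorem 2.4.** *(i) If $\|\bar\theta\|_0\le s$ and $\mathbf A(s,\kappa)$ holds, then for every sample*

$$R(\check\theta)-R(\bar\theta)\le\frac{465}\kappa\max\big(\|\xi\|_{(s)}^2,\ r_0^2\big).$$

*For every $\varepsilon$ and every $(\alpha,\psi)$ for which $\mathbf T(\alpha,\psi)$ holds, we have $\|\xi\|_{(s)}^2\le3\sigma_n^2s\tau_s^2$ with probability at least $1-\varepsilon$.*

*(ii) In model (2.4), let $2\le s\le p$ and $\eta\ge0$. Suppose that an estimator $\tilde\theta$ has excess risk at most $\eta^2$ whenever $\|\bar\theta\|_0\le s$ and the sample is deterministic. Then, for every $(\alpha,\psi,\varepsilon)$,*

$$\mathcal E_0(\tilde\theta)^{1/2}\ge\sigma_n\tau_s\sqrt{s/(6\kappa)}-\eta.$$

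To interpret (ii), take an estimator that does not depend on the scale $K$ in $\psi(\cdot/K)$, and whose guarantee for $s$-sparse targets tends to $0$ with $K$. Deterministic samples satisfy every tail bound, so $\eta=0$. Even at $\bar\theta=0$, this estimator then incurs the full $s$-sparse rate. Adapting to both the dependence and the sparsity thus requires more structure, as in the block bootstrap of [12].

The comparison rule defining $\hat\imath$ is Lepski's method [25], which was applied to the LASSO in [13, 6]. Recovery without knowledge of the noise level is studied in [27] in terms of the size of the noise vector. Bounds involving the largest coordinates of the score are known for greedy methods under two-sided eigenvalue conditions [3].

## 3. Tail functions fitting the conditions of Theorem 2.1

### 3.1. Exponential tails

**Proposition 3.1.** *Let $\psi(y)=2\exp(-(y/K)^\gamma)$ with $K,\gamma>0$. Then*

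$$t_m=K\Big(2\log\frac{2p}{m\varepsilon}+\frac4\gamma\Big)^{1/\gamma}$$

*is a profile with $\Pi(t)\le\varepsilon$, and $t_s\le C_\gamma\tau_s$ for every $s$. Hence $\hat\theta^{\,t}$ attains the minimax rate at all levels $s\ge2$ at once.*

*Proof.* Write $t_m=KL_m^{1/\gamma}$. The derivative of $\log(mt_m^2)$ with respect to $\log m$ is $1-4/(\gamma L_m)\ge0$, so $t$ is a profile. Since $\psi(t_m)\le\frac\varepsilon2(m/p)^2$, formula (2.2) gives $\Pi(t)\le\varepsilon$. The last term of (2.5) gives $\tau_s\ge K\log^{1/\gamma}(2p/(s\varepsilon))$. ∎

### 3.2. Polynomial tails

**Proposition 3.2.** *Let $\psi(y)=(K/y)^q$ with $q>2$. Then*

$$\frac{K^qp}{s\varepsilon}\le\tau_s^q\le\frac q{q-2}\,\frac{K^qp}{s\varepsilon}. \tag{3.1}$$

*In model (2.4), with positive constants depending only on $q$,*

$$c_q(\log p)^{2/q}\le\inf_{\tilde\theta}\ \max_{2\le s\le p}\frac{\mathcal E_s(\tilde\theta)}{\mathcal E_s^*}\le C_q(\log p)^{2/q}.$$

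*Proof.* By (2.5),

$$\tau_s^q=\frac{K^qp}\varepsilon\Big(s^{-q/2}\sum_{m<s}\frac{m^{q/2-1}}{m+1}+\frac1s\Big).$$

The sum is at most $\int_1^sx^{q/2-2}dx\le s^{q/2-1}/(q/2-1)$. This proves (3.1).

Let $H_p=\sum_{m\le p}1/m$. The profile $t_m=K(pH_p/(m\varepsilon))^{1/q}$ has cost exactly $\varepsilon$. Theorem 2.1, Corollary 2.1 and (3.1) then give the upper bound on the ratio.

Conversely, suppose that $\mathcal E_s(\tilde\theta)\le A\,\mathcal E_s^*$ for all $s\ge2$. The profile of Theorem 2.2 satisfies $t_s^2\le24\cdot56\,A\tau_s^2$. By (3.1), $\psi(t_s)\ge c'_qA^{-q/2}s\varepsilon/p$ for $s\ge2$. Therefore

$$\varepsilon\ge\Pi(t)\ge c'_qA^{-q/2}\varepsilon\,(H_p-1/2),$$

which is the lower bound. ∎

Thus (1.1) exceeds the minimax rate by a factor of order $s^{2/q}$. Not knowing $s$ amounts to replacing $\varepsilon$ by $\varepsilon/H_p$. This is the harmonic correction familiar from multiple testing under arbitrary dependence [19, 7].

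### 3.3. Moment inequalities and weak dependence

A moment bound is slightly stronger than a polynomial tail bound, and it removes the logarithm.

**Proposition 3.3.** *Let $q\ge2$, and assume that $\mathbb E|\xi_j|^q\le(K\sigma_n)^q$ for all $j$. Take $t_m=K(p/(m\varepsilon))^{1/q}$. If $\|\bar\theta\|_0\le s$ and $\mathbf A(s,\kappa)$ holds, then with probability at least $1-\varepsilon$,*

$$R(\hat\theta^{\,t})-R(\bar\theta)\le56\,\Delta,\qquad\text{where}\quad\Delta=\frac{K^2s^{1-2/q}(p/\varepsilon)^{2/q}}{\kappa\,n^{1-2\alpha}}.$$

*Conversely, in model (2.4) with $2\le s\le p$ and $\varepsilon<1/2$, every estimator has excess risk at least $\Delta/24$, with probability at least $2\varepsilon$, under some law satisfying these assumptions.*

**Remark 3.1.** Take $\alpha=0$. The laws used for this lower bound have $W_i^{(j)}=-\xi_j$ for all $i\le n$. Let $c_{W^{(j)},m}(r)$ be the largest absolute covariance between two products of these variables, with $m$ factors in all, separated by a time gap of at least $r$. For $2\le m\le q$ and $r<n$, Hölder's inequality gives

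$$c_{W^{(j)},m}(r)\le2\,\mathbb E|\xi_j|^m\le2K^m(r+1)^{-m/2}.$$

This is the weak dependence condition of Doukhan and Louhichi [17] used in [2, Section 3.1.1]. Imposing it on each score process therefore does not improve the rate $\Delta$.

**Remark 3.2.** The coordinatewise maximum of two profiles is a profile. For $\psi=\psi_1+\psi_2$, one may take the maximum of two profiles whose costs for $\psi_1$ and $\psi_2$ are each at most $\varepsilon/2$.

## 4. Application to regression estimation

Let $Y=X\bar\theta+e$, where $X$ is a deterministic $n\times p$ matrix and the errors $e_i$ are centered and square integrable. For the squared loss, $M=X'X/n$ and $\xi=X'e/n$.

### 4.1. Upper bounds

Assume that $\|\bar\theta\|_0\le s$ and that $\mathbf A(s,\kappa)$ holds. Proposition 3.3 gives the following.

**Corollary 4.1.** *Let $q\ge1$, and suppose that $\mathbb E|\sum_iX_{ij}e_i|^{2q}\le K^{2q}n^q$ for all $j$. Take $\alpha=0$ and $t_m=K(p/(m\varepsilon))^{1/(2q)}$. With probability at least $1-\varepsilon$,*

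$$\frac1n\|X(\hat\theta^{\,t}-\bar\theta)\|_2^2\le\frac{56K^2}\kappa\,\frac{s^{1-1/q}\,p^{1/q}}{\varepsilon^{1/q}\,n}.$$

From the same moment inequality, Corollary 4.2 of [2] obtains $s$ in place of $s^{1-1/q}$.

Nagaev-type inequalities, such as those used in [32], lead to $\alpha=0$ and tail functions of the form $\psi(y)=an^{1-q/2}y^{-q}+2e^{-(y/K)^2}$ with $q>2$. By Proposition 3.1, (3.1) and Remark 3.2, the remainder in Theorem 2.3 at $\lambda^\circ$ is then at most

$$\frac{C_q\,s}\kappa\left[\frac{K^2}n\log\frac{4p}{s\varepsilon}+\frac1{n^{2-2/q}}\Big(\frac{ap}{s\varepsilon}\Big)^{2/q}\right].$$

Compared with the union bound, $p$ is replaced by $p/s$ in both terms.

### 4.2. A lower bound in high dimension

Model (2.4) has an invertible matrix $M$. The rate of Corollary 2.1 remains optimal in regression with far fewer observations than variables.

**Theorem 4.1.** *There is a numerical constant $C$ with the following property. Let $n$ and $p$ be even, $2\le s\le p/4$, $0<\kappa\le1/2$ and $\varepsilon<1/2$. Suppose that*

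$$n\ge C\,s\log p\,\Big(1+\frac{\tau_s^2}{[\psi^{-1}(2\varepsilon)]^2}\Big). \tag{4.1}$$

*Then there is a design with $|X_{ij}|\le\sqrt2$ and $M_{jj}=1$, satisfying $\mathbf A(s,\kappa)$, for which the following holds. For every estimator $\tilde\theta$, there are an $s$-sparse $\bar\theta$ and a centered noise satisfying $\mathbf T(\alpha,\psi)$ such that*

$$\mathbb P\Big(\frac1n\|X(\tilde\theta-\bar\theta)\|_2^2\ge\frac1{250\,\kappa}\,\frac{s\tau_s^2}{n^{1-2\alpha}}\Big)>\varepsilon.$$

For Gaussian tails, (4.1) holds as soon as $n\ge C's\log^2p$. For polynomial tails of order $q>2$, it holds as soon as $n\ge C_q\,s(p/s)^{2/q}\log p$.

## 5. Application to density estimation

Let the $Z_i$ have a common density. Given a dictionary $\varphi_1,\dots,\varphi_p$, put $f_\theta=\sum_j\theta_j\varphi_j$ and $Q(z,\theta)=\int f_\theta^2-2f_\theta(z)$. Then $M$ is the Gram matrix of the dictionary, and $n\xi_j=\sum_i(\varphi_j(Z_i)-\mathbb E\varphi_j(Z_i))$.

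For a bounded Lipschitz dictionary and $\eta$-dependent observations, [2, Section 5.2] uses the inequality of Doukhan and Neumann [18]. It has the form

$$\mathbb P(n|\xi_j|\ge z)\le2\exp\Big(-\frac{z^2/2}{An+B^{1/(\mu+2)}z^{(2\mu+3)/(\mu+2)}}\Big),\qquad z>0, \tag{5.1}$$

with constants $A,B>0$ and $\mu\ge0$.

**Corollary 5.1.** *Assume (5.1) for all $j$. There is a profile $t$, depending only on $(A,B,\mu,n,p,\varepsilon)$, with the following property. If $\|\bar\theta\|_0\le s$ and $\mathbf A(s,\kappa)$ holds, then with probability at least $1-\varepsilon$,*

$$\int(f_{\hat\theta^{\,t}}-f_{\bar\theta})^2\le\frac{C_\mu s}\kappa\Big(\frac{AL}n+\frac{B^2L^{2\mu+4}}{n^2}\Big),\qquad L=\log\frac{4p}{s\varepsilon}.$$

*Proof.* The right-hand side of (5.1) is at most

$$2\exp\big(-z^2/(4An)\big)+2\exp\big(-\tfrac14(z/B)^{1/(\mu+2)}\big).$$

Put $z=\sqrt n\,y$. We obtain a sum of two tails as in Proposition 3.1, with $(K,\gamma)=(2\sqrt A,\,2)$ and $(K,\gamma)=(4^{\mu+2}B/\sqrt n,\ 1/(\mu+2))$. Remark 3.2 and Theorem 2.1 conclude. ∎

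Compared with Corollary 5.2 of [2], $\log p$ becomes $\log(p/s)$ and there is no upper restriction on $p$. The same argument applies in regression whenever (5.1) holds.

## 6. Conclusion

Under a restricted eigenvalue condition and coordinatewise tail bounds, the attainable sparsity inequalities are, up to numerical constants, those given by profiles with $\Pi(t)\le\varepsilon$. The $\ell_1$-penalized estimator attains all of them.

Our lower bounds concern the worst case over the designs and laws allowed by these assumptions. They do not exclude faster rates for a particular design, or under assumptions on the joint law of the score coordinates. We have not tried to optimize the numerical constants.

## 7. Proofs

### 7.1. Proof of Theorem 2.1

For a profile $t$ and $y\ge0$, put

$$h(y)=\sum_{m=1}^{p-1}\frac{\mathbf 1\{y\ge t_m\}}{m(m+1)}+\frac{\mathbf 1\{y\ge t_p\}}p .$$

The weights in this sum add up to one. If $y<t_p$, then $h(y)=0$. Otherwise $h(y)=1/m(y)$, where $m(y)=\min\{m:t_m\le y\}$.

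**Lemma 7.1.** *Let $x\in\mathbb R^p$ satisfy $\sum_jh(|x_j|)<1$. For $m\le p$, put $B=\{j:|x_j|\ge t_m\}$. Then*

$$|B|<m,\qquad\|x_B\|_2^2\le2mt_m^2,\qquad\|x\|_{(m)}^2\le3mt_m^2.$$

*Proof.* For $j\in B$, let $m_j=m(|x_j|)\le m$. We have $\sum_{j\in B}1/m_j<1$, so $|B|<m$ and every $m_j$ is at least $2$. By the minimality of $m_j$ and the monotonicity of $kt_k^2$,

$$x_j^2<t_{m_j-1}^2\le\frac{mt_m^2}{m_j-1}\le\frac{2mt_m^2}{m_j}.$$

Summing over $B$ gives the second claim. The coordinates outside $B$ contribute at most $mt_m^2$ to $\|x\|_{(m)}^2$, which gives the third. ∎

Define the event $\Omega_t=\{\sum_jh(|\xi_j|/\sigma_n)<1\}$. By Markov's inequality and $\mathbf T(\alpha,\psi)$,

$$\mathbb P(\Omega_t^c)\le\sum_j\mathbb E\,h(|\xi_j|/\sigma_n)\le\Pi(t). \tag{7.1}$$

By Lemma 7.1, $\xi\in\mathcal K_t$ on $\Omega_t$.

**Lemma 7.2.** *The estimator $\hat\theta=\hat\theta^{\mathcal K}$ minimizes $r_n+\hat\lambda\|\cdot\|_1$ for $\hat\lambda=2\|b-M\hat\theta\|_\infty$.*

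*Suppose moreover that $\|\bar\theta\|_0\le s$, that $\mathbf A(s,\kappa)$ holds, and that $\xi\in\mathcal K\subset\{g:\|g\|_{(s)}\le r\}$. Then, with $c_0=2+4/\sqrt3$,*

$$\|\hat\theta-\bar\theta\|_M\le c_0\,r/\sqrt\kappa,\qquad\|\hat\theta-\bar\theta\|_1\le2c_0\sqrt s\,r/\kappa.$$

*Proof.* Put $\hat g=b-M\hat\theta$. The first-order condition for the second program in (2.3) is

$$\hat g'(\theta-\hat\theta)\le0\qquad\text{whenever }\|\theta\|_1\le\hat\rho. \tag{7.2}$$

Hence $\hat g'\hat\theta\ge\hat\rho\|\hat g\|_\infty\ge\|\hat\theta\|_1\|\hat g\|_\infty$. So $2\hat g$ is a subgradient of $\hat\lambda\|\cdot\|_1$ at $\hat\theta$, which proves the first claim.

Let $S$ be the support of $\bar\theta$. If $\|\bar\theta+u\|_1\le\|\bar\theta\|_1$, then $\|u_{S^c}\|_1\le\|u_S\|_1$, and therefore

$$\sum_{k>s}u_k^*\le\sum_{k\le s}u_k^*\le\sqrt s\,\|u\|_{(s)}. \tag{7.3}$$

Every $g\in\mathcal K$ has $g_s^*\le r/\sqrt s$. With $a=2r/\sqrt\kappa$, the rearrangement inequality, (7.3) and (2.1) give

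$$|g'u|\le r\|u\|_{(s)}+g_s^*\sum_{k>s}u_k^*\le2r\|u\|_{(s)}\le a\|u\|_M. \tag{7.4}$$

Since $\xi\in\mathcal K$, the vector $\bar\theta$ is feasible for the first program, so $\hat\rho\le\|\bar\theta\|_1$. Let $\theta^D$ solve that program. Put $v=\hat\theta-\bar\theta$, $w=\theta^D-\bar\theta$ and $g=\xi-Mw\in\mathcal K$. Both $v$ and $w$ satisfy (7.3) and (7.4).

Inequality (7.2) at $\theta^D$ reads $(\xi-Mv)'(w-v)\le0$, that is,

$$\|v\|_M^2-v'Mw+\|w\|_M^2\le\xi'v-g'w.$$

With $x=\|v\|_M$ and $y=\|w\|_M$, we get $x^2-xy+y^2\le a(x+y)$. Thus

$$x^2-ax\le y(x+a-y)\le(x+a)^2/4,$$

and so $x\le(1+2/\sqrt3)\,a=c_0r/\sqrt\kappa$. Finally, (7.3) and (2.1) give $\|v\|_1\le2\sqrt{s/\kappa}\,\|v\|_M$. ∎

To prove Theorem 2.1, work on $\Omega_t$ and apply Lemma 7.2 with $r=\sigma_nt_s\sqrt{3s}$. The constants are $3c_0^2<56$ and $2\sqrt3\,c_0<15$. ∎

### 7.2. Proofs of Theorem 2.2 and Corollary 2.1

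The following law is the classical one showing that Hommel's inequality is sharp [19], with a random sign added.

**Lemma 7.3.** *Let $t$ be a profile and $0<\delta\le\min(1,\Pi(t))$. There is a symmetric random vector $V\in\mathbb R^p$ such that*

$$\mathbb P(V\ne0)=\delta,\qquad\mathbb P(|V_j|\ge y)\le\psi(y)\quad\text{for all }j\text{ and all }y>0.$$

*Each nonzero value of $V$ has the form $\pm t_m\mathbf 1_B$, where $B$ is an interval of length $m$ in $\mathbb Z/p\mathbb Z$, and where $m=1$ or $t_m<t_{m-1}$.*

*Proof.* Put $\pi_m=\frac pm(\psi(t_m)-\psi(t_{m-1}))\ge0$, with the convention $\psi(t_0)=0$. Summation by parts gives $\sum_m\pi_m=\Pi(t)$. With probability $\delta\pi_m/\Pi(t)$, let $V=\pm t_m\mathbf 1_B$, where the sign and the starting point of $B$ are independent and uniform. Otherwise let $V=0$. A given $j$ belongs to $B$ with probability $m/p$, so

$$\mathbb P(|V_j|\ge y)\le\sum_{m:\,t_m\ge y}\big(\psi(t_m)-\psi(t_{m-1})\big)\le\psi(y).\qquad∎$$

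The lower bounds rest on the fact that each value of this noise can be mistaken for a sparse signal. In model (2.4), write $\tilde\theta[x]$ for the value of $\tilde\theta$ on the sample $Z_1=\dots=Z_n=\sigma_nx$. This sample arises in two ways.

* If $Z_1=\dots=Z_n=\sigma_nV$, then $\bar\theta=0$ and $\xi=\sigma_nV$. This law belongs to $\mathcal P_0$.
* If $Z_1=\dots=Z_n=\sigma_nx$ deterministically, then $\xi=0$ and $\bar\theta=u(x):=\sigma_nM^{-1}x$.

The matrix $N_\kappa^{-1}$ has nonnegative entries, and its diagonal entries equal $1/(\kappa(2-\kappa))\ge1/(2\kappa)$. Hence, for $x=\pm y\mathbf 1_B$ with $|B|=m$,

$$\|u(x)\|_0\le\min(2m,p),\qquad\|u(x)\|_M^2=\sigma_n^2\,x'M^{-1}x\ge\frac{\sigma_n^2\,my^2}{2\kappa}. \tag{7.5}$$

*Proof of Theorem 2.2.* Put $E_m=\mathcal E_{\min(2m,p)}(\tilde\theta)$, which is nondecreasing in $m$. If $E_1=\infty$, any profile of cost at most $\varepsilon$ will do. Otherwise fix $\eta>0$ and define

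$$t_m^2=\frac{8\kappa}{\sigma_n^2}\,\min_{k\le m}\frac{E_k+\eta}k .$$

This sequence is positive and nonincreasing. It is a profile, because

$$(m+1)t_{m+1}^2=\min\big\{(m+1)t_m^2,\ 8\kappa(E_{m+1}+\eta)/\sigma_n^2\big\}\ge mt_m^2 .$$

Suppose that $\Pi(t)>\varepsilon$. Take $V$ from Lemma 7.3 with $\delta=\min(1,\Pi(t))>\varepsilon$, and let $x=\pm t_m\mathbf 1_B$ be a nonzero value of $V$. As $m=1$ or $t_m<t_{m-1}$, the minimum defining $t_m$ is attained at $k=m$. So $E_m$ is finite, and (7.5) gives $\|u(x)\|_M^2\ge4(E_m+\eta)$.

The deterministic sample with parameter $u(x)$ has its law in $\mathcal P_{\min(2m,p)}$. Since $\varepsilon<1$, it follows that $\|\tilde\theta[x]-u(x)\|_M^2\le E_m$. By the triangle inequality,

$$\|\tilde\theta[x]\|_M\ge2\sqrt{E_m+\eta}-\sqrt{E_m}>\sqrt{E_1}.$$

Under the law $Z_1=\dots=Z_n=\sigma_nV$, the excess risk therefore exceeds $E_1=\mathcal E_2(\tilde\theta)$ with probability at least $\delta>\varepsilon$. This contradicts the definition of $\mathcal E_2(\tilde\theta)$. Hence $\Pi(t)\le\varepsilon$.

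In particular $p\psi(t_1)\le\varepsilon$, so $t_m\ge\psi^{-1}(\varepsilon/p)/\sqrt m$ whatever the value of $\eta$. Let $\eta\downarrow0$. By continuity of $\psi$, the limit is a profile of cost at most $\varepsilon$. For $s\ge2$, take $k=\lfloor s/2\rfloor\ge s/3$. The limit profile satisfies

$$\sigma_n^2\,st_s^2\le8\kappa\,(s/k)\,E_k\le24\,\kappa\,\mathcal E_s(\tilde\theta).\qquad∎$$

*Proof of Corollary 2.1.* The bounds on $\mathcal E_s^*$ follow from Theorems 2.1 and 2.2 and from (2.6).

For the left inequality in (2.7), take $y>\tau_s$, $t=t^{s,y}$, and $x_k=\psi^{-1}(k\varepsilon/p)$ for $k\le p$. For every $z>0$, at most $p\psi(z)/\varepsilon$ of the $x_k$ are at least $z$. Hence $\sum_kh(x_k)\le\Pi(t)/\varepsilon<1$. Lemma 7.1 gives $\|x\|_{(s)}^2\le3sy^2$, and we let $y\downarrow\tau_s$.

For the right inequality, put $x_k=\psi^{-1}(k\varepsilon/(2p))$ for $k\le s$. Define $y$ by $sy^2=\sum_{k\le s}x_k^2$, and take $t=t^{s,y}$. For $z\ge y\ge x_s$, the number of $k\le s$ with $x_k\ge z$ is $\lfloor2p\psi(z)/\varepsilon\rfloor$. Apply this at $z=t_m$ and average with the weights defining $h$. We obtain

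$$2\,\Pi(t)/\varepsilon\le1+\sum_{k\le s}h(x_k).$$

For this profile $h(z)\le z^2/(sy^2)$, so the right-hand side is at most $2$. Thus $\Pi(t)\le\varepsilon$, and $\tau_s\le y$. ∎

### 7.3. Proof of Theorem 2.3

The next lemma extends (2.1) to all vectors. Inequalities of this shape are usually obtained by random sparsification, with the largest diagonal entry of $M$ in place of $\phi$; see [26]. We need the coefficient $\phi$, which we obtain by translating the vector into the cone.

**Lemma 7.4.** *Under $\mathbf A(s,\kappa)$, every $v\in\mathbb R^p$ satisfies*

$$\kappa\|v\|_{(s)}^2\le\|v\|_M^2+\frac\phi s\,\|v\|_1^2 .$$

*Proof.* Let $v\ne0$, and write $F_J(w)=\|w_J\|_1-\frac13\|w_{J^c}\|_1$. Take $(w,J)$ as in (2.8), with $w$ scaled so that $F_J(w)=\|v\|_1$. Then $F_J(v\pm w)\ge F_J(w)-\|v\|_1=0$, so (2.1) applies to $v+w$ and to $v-w$. By convexity and the parallelogram identity,

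$$\kappa\|v\|_{(s)}^2\le\frac\kappa2\big(\|v+w\|_{(s)}^2+\|v-w\|_{(s)}^2\big)\le\|v\|_M^2+\|w\|_M^2 .$$

The infimum of $\|w\|_M^2$ over these pairs $(w,J)$ is $\phi\|v\|_1^2/s$. ∎

Work on $\Omega_t$ with $t=t^{s,\tau_s}$, and put $\ell=\sigma_n\tau_s$. For $\lambda\ge\lambda^\circ$ we have $\ell\le\frac\lambda{10}\sqrt{\kappa/\phi}$. By Lemmas 7.1 and 7.4, every $v$ satisfies

$$\begin{aligned}\xi'v&\le\ell\|v\|_1+\ell\sqrt{2s}\,\|v\|_{(s)}\\ &\le\ell\sqrt{2s/\kappa}\,\|v\|_M+\ell\big(1+\sqrt{2\phi/\kappa}\big)\|v\|_1\\ &\le\tfrac{\sqrt2}{10}\,\lambda\sqrt{s/\phi}\,\|v\|_M+\tfrac\lambda4\|v\|_1 .\end{aligned} \tag{7.6}$$

Since $r_n(\bar\theta+v)-r_n(\bar\theta)=\|v\|_M^2-2\xi'v$, the penalized criterion is coercive. So $\hat\theta_\lambda$ exists.

We now follow the subgradient argument of [21]. Let $\theta$ have support $S$ with $|S|\le s$, and put $v=\hat\theta_\lambda-\theta$. Optimality of $\hat\theta_\lambda$ gives

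$$2(M\hat\theta_\lambda-b)'v\le\lambda(\|\theta\|_1-\|\hat\theta_\lambda\|_1)\le\lambda(\|v_S\|_1-\|v_{S^c}\|_1).$$

The left-hand side equals $R(\hat\theta_\lambda)-R(\theta)+\|v\|_M^2-2\xi'v$. Using (7.6), and then $F_S(v)\le\sqrt{s/\phi}\,\|v\|_M$, we obtain

$$\begin{aligned}R(\hat\theta_\lambda)-R(\theta)&\le-\|v\|_M^2+\tfrac{\sqrt2}5\lambda\sqrt{s/\phi}\,\|v\|_M+\tfrac32\lambda F_S(v)\\ &\le\frac14\Big(\frac{\sqrt2}5+\frac32\Big)^2\frac{\lambda^2s}\phi\ \le\ \frac{4\lambda^2s}{5\phi}.\qquad∎\end{aligned}$$

### 7.4. Proofs of Theorem 2.4 and Proposition 3.3

*Proof of Theorem 2.4.* (i) Let $i^*$ be the first index with $r_{i^*}\ge\|\xi\|_{(s)}$. Then $r_{i^*}\le2\max(\|\xi\|_{(s)},r_0)$. By Lemma 7.2, $\|\theta^{(l)}-\bar\theta\|_M\le c_0r_l/\sqrt\kappa$ for all $l\ge i^*$. It follows that $\hat\imath\le i^*$. If $\hat\imath<i^*$, the definition of $\hat\imath$ gives

$$\|\check\theta-\bar\theta\|_M\le c_0(r_{\hat\imath}+2r_{i^*})/\sqrt\kappa\le\tfrac52\,c_0r_{i^*}/\sqrt\kappa.$$

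The final bound also holds if $\hat\imath=i^*$. Since $25c_0^2<465$, the first claim follows. The second is Lemma 7.1 together with (7.1), for the profile $t^{s,\tau_s}$.

(ii) Let $k=\lfloor s/2\rfloor$ and $0<y<\tau_k$, so that $\Pi(t^{k,y})>\varepsilon$. Take $V$ from Lemma 7.3 for this profile, with $\delta>\varepsilon$. Each nonzero value $x$ of $V$ has at most $k$ nonzero coordinates, and $\|x\|_2^2=ky^2$. By (7.5) and the hypothesis on $\tilde\theta$,

$$\|\tilde\theta[x]\|_M\ge\sigma_ny\sqrt{k/(2\kappa)}-\eta.$$

The same lower bound therefore holds for $\mathcal E_0(\tilde\theta)^{1/2}$. Let $y\uparrow\tau_k$, and use $k\tau_k^2\ge s\tau_s^2/3$. ∎

*Proof of Proposition 3.3.* The sequence $t$ is a profile because $q\ge2$. It satisfies $h(y)\le\varepsilon y^q/(pK^q)$. The first inequality in (7.1) then gives $\mathbb P(\Omega_t^c)\le\varepsilon$, and we conclude as in Theorem 2.1.

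For the converse, let $k=\lfloor s/2\rfloor$ and $y=K(p/(2k\varepsilon))^{1/q}$. With probability $2\varepsilon$, let $V=\pm y\mathbf 1_B$, with a uniform sign and a uniform cyclic interval $B$ of length $k$. Otherwise let $V=0$. Then $\mathbb E|V_j|^q=K^q$. By (7.5), every nonzero value $x$ of $V$ satisfies

$$\tfrac14\|u(x)\|_M^2\ge\sigma_n^2ky^2/(8\kappa)\ge\Delta/24.$$

If $\|\tilde\theta[x]-u(x)\|_M\ge\frac12\|u(x)\|_M$ for one such $x$, take the corresponding deterministic sample. Otherwise $\|\tilde\theta[x]\|_M\ge\frac12\|u(x)\|_M$ for all of them, and we take $Z_1=\dots=Z_n=\sigma_nV$. ∎

### 7.5. Proof of Theorem 4.1

Let $k=\lfloor s/2\rfloor$, $y=\frac9{10}\tau_k$ and $t=t^{k,y}$. Take $V$ from Lemma 7.3 with $\delta=\min(\Pi(t),2\varepsilon)\in(\varepsilon,2\varepsilon]$. This vector has at most $2pk\le p^2$ nonzero values. Each such value $x$ is $k$-sparse, satisfies $\|x\|_2^2=ky^2$, and has nonzero coordinates of modulus at least $y$.

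**The design.** Let $\Phi$ be an $(n/2)\times(p/2)$ matrix with independent entries, uniform on $\{\pm\sqrt{2/n}\}$. Put $G=(\Phi'\Phi)\otimes I_2$. We claim that some realization of $\Phi$ has the following two properties.

(a) $|w'(G-I)w|\le\|w\|_2^2/50$ for every $2s$-sparse $w$.

(b) $\|(G-I)x\|_\infty\le\ell:=y\sqrt{24k\log p/n}$ for every value $x$ of $V$.

By [4], an $n_1\times p_1$ matrix of independent signs, divided by $\sqrt{n_1}$, has restricted isometry constant of order $l$ at most $1/50$, with probability at least $1/2$, provided $n_1\ge C_1l\log(ep_1/l)$. Apply this to the odd and the even coordinates of $w$ separately. Under (4.1), property (a) holds with probability at least $1/2$.

Conditionally on one column of $\Phi$, a coordinate of $(G-I)x$ is a Rademacher sum whose squared coefficients add up to at most $2\|x\|_2^2/n$. By Hoeffding's inequality, (b) fails with probability at most $p^3\cdot2p^{-6}\le1/4$. This proves the claim.

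Fix such a $\Phi$. Let $N=N_{2\kappa}$ and $X=\sqrt n\,\Phi\otimes N^{1/2}$. Then $|X_{ij}|\le\sqrt2$. The matrix $M=(\Phi'\Phi)\otimes N$ has unit diagonal and satisfies $M\succeq2\kappa G$.

To check $\mathbf A(s,\kappa)$, let $\|v_{J^c}\|_1\le3\|v_J\|_1$ with $|J|\le s$. Split $v$ into blocks $v^{(1)},v^{(2)},\dots$ of $s$ coordinates, in decreasing order of modulus. Then

$$\sum_i\|v^{(i)}\|_2\le\|v\|_{(s)}+\|v\|_1/\sqrt s\le5\|v\|_{(s)}.$$

By (a), $|v^{(i)\prime}(G-I)v^{(l)}|\le\|v^{(i)}\|_2\|v^{(l)}\|_2/50$ for all $i,l$. Hence $v'Gv\ge\|v\|_2^2-\frac12\|v\|_{(s)}^2$, and so $\|v\|_M^2\ge\kappa\|v\|_{(s)}^2$.

**The noise.** In this proof, put $u(x)=\frac{\sigma_n}2(I\otimes N^{-1})x$. This vector is $s$-sparse for every value $x$ of $V$. Consider $\bar\theta=0$ and the centered noise $e=Xu(V)$. Its score is

$$\xi=Mu(V)=\tfrac{\sigma_n}2\big(V+(G-I)V\big).$$

Since $ky^2\le s\tau_s^2$, condition (4.1) with $C\ge24$ gives $\ell\le\min(y,\psi^{-1}(2\varepsilon))$. We check the tail bound in two ranges.

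* For $0<z\le\ell$, we have $\mathbb P(|\xi_j|\ge\sigma_nz)\le\delta\le2\varepsilon\le\psi(z)$.
* For $z>\ell$, property (b) shows that $|\xi_j|\ge\sigma_nz$ forces $V_j\ne0$. In that case $|\xi_j|\le\frac{\sigma_n}2(|V_j|+\ell)\le\sigma_n|V_j|$. So the probability is at most $\mathbb P(|V_j|\ge z)\le\psi(z)$.

Thus $\mathbf T(\alpha,\psi)$ holds.

**The error.** Let $x$ be a nonzero value of $V$, and put $w=(I\otimes N^{-1/2})x$. This vector is $s$-sparse, and $\|w\|_2^2\ge ky^2/(4\kappa)$ by the computation in (7.5). Property (a) and $k\tau_k^2\ge s\tau_s^2/3$ give

$$\|u(x)\|_M^2=\frac{\sigma_n^2}4\,w'Gw\ge\frac{49}{800}\,\frac{\sigma_n^2ky^2}\kappa\ge\frac4{250}\,\frac{\sigma_n^2s\tau_s^2}\kappa .$$

Suppose that, for one such $x$, the value of $\tilde\theta$ at $Y=Xu(x)$ is at $\|\cdot\|_M$-distance at least $\frac12\|u(x)\|_M$ from $u(x)$. Then the conclusion holds with $\bar\theta=u(x)$ and $e=0$. Otherwise this value is at distance at least $\frac12\|u(x)\|_M$ from $0$ for every such $x$. The conclusion then holds with $\bar\theta=0$ and $e=Xu(V)$, because $\delta>\varepsilon$. ∎

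## References

[1] Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. *J. Econometrics* **235**.

[2] Alquier, P. and Doukhan, P. (2011). Sparsity considerations for dependent variables. *Electron. J. Stat.* **5**, 750–774.

[3] Bahmani, S., Raj, B. and Boufounos, P. (2013). Greedy sparsity-constrained optimization. *J. Mach. Learn. Res.* **14**.

[4] Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **28**.

[5] Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* **43**.

[6] Bellec, P., Lecué, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* **46**.

[7] Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29**.

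[8] Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**.

[9] Bunea, F., Tsybakov, A., Wegkamp, M. and Barbu, A. (2010). SPADES and mixture models. *Ann. Statist.* **38**.

[10] Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**.

[11] Chatterjee, S., Chen, S. and Banerjee, A. (2014). Generalized Dantzig selector: application to the $k$-support norm. arXiv:1406.5291.

[12] Chernozhukov, V., Härdle, W., Huang, C. and Wang, W. (2021). LASSO-driven inference in time and space. *Ann. Statist.* **49**.

[13] Chichignoud, M., Lederer, J. and Wainwright, M. (2016). A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. *J. Mach. Learn. Res.* **17**.

[14] Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* **49**.

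[15] Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**.

[16] Dexheimer, N. and Jeszka, N. (2026). Sparse estimation for high-dimensional Lévy-driven Ornstein–Uhlenbeck processes from discrete observations. arXiv:2603.06176.

[17] Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* **84**.

[18] Doukhan, P. and Neumann, M. (2007). Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Process. Appl.* **117**.

[19] Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.* **25**.

[20] Kaul, A. (2014). Lasso with long memory regression errors. *J. Statist. Plann. Inference* **153**.

[21] Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* **39**.

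[22] Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

[23] Lecué, G. and Mendelson, S. (2018). Regularization and the small-ball method I: sparse recovery. *Ann. Statist.* **46**.

[24] Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

[25] Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

[26] Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

[27] Petersen, H. B. and Jung, P. (2020). Robust instance-optimal recovery of sparse signals at unknown noise levels. arXiv:2008.08385.

[28] Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44**.

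[29] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B* **58**.

[30] Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. *Ann. Statist.* **50**.

[31] Wong, K. C., Li, Z. and Tewari, A. (2020). Lasso guarantees for $\beta$-mixing heavy-tailed time series. *Ann. Statist.* **48**.

[32] Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Stat.* **10**.
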